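# APPROXIMATE SOLVABILITY OF NONEXPANSIVE SYSTEMS IN HILBERT SPACES BY PARALLEL ALGORITHMS WITH UNCOORDINATED RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed parallel algorithm for a finite system of fixed point equations or generalized variational inequalities in real Hilbert spaces, where each processor uses its own relaxation sequence. The associated mapping is assumed only to be nonexpansive for the maximum of the block norms and to have a fixed point. We prove that the residual tends to zero if the relaxation parameters stay away from 1, have divergent sums, and accumulate at comparable speeds. Bounded delays are allowed, and no compactness is needed. The rate, which we do not make explicit, depends only on the number of processors and on the constants of the schedule. Unlike Ishikawa's theorem for a common relaxation sequence, the result fails in general Banach spaces, even for two processors and a linear isometry.

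**Keywords:** system of variational inequalities, parallel projection method, nonexpansive mapping, asynchronous iteration, asymptotic regularity.

**2020 AMS Subject Classification:** 47H09, 47J26, 90C33.

## 1. Introduction

Projection methods turn a system of variational inequalities into a fixed point equation on a product of Hilbert spaces. Verma [17] treated such a system by a sequential method, and Yang et al. [18] by a parallel one. Thakur and Varghese [15] considered three trivariate operators and gave each of three processors its own relaxation sequence. Their hypotheses make the fixed point mapping a strict contraction in a weighted maximum norm, and their Lipschitz condition lets each operator depend on its first argument only. We ask whether the algorithm still produces approximate solutions when the mapping is merely nonexpansive in this norm and the coupling is arbitrary.

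For a common relaxation sequence, Ishikawa [11] gave a positive answer in every Banach space, and Cominetti et al. [6] found an explicit rate. For independent processors, Tseng et al. [16] and Bertsekas and Tsitsiklis [5, Chapter 7] proved convergence in $\mathbb R^m$ by using compactness. Addou and Benahmed [1] considered finite-dimensional blocks under additional firm nonexpansiveness. Baldan et al. [3] recently allowed coordinate-dependent parameters for order-preserving mappings in finite dimension, with an extra damping factor. The block-maximum norm rates of Feyzmahdavian and Johansson [7] need a contraction factor smaller than 1. The results of Peng et al. [14] and of Hannah and Yin [10] use the Hilbert sum norm and random activation.

These results do not cover nonexpansive systems with infinite-dimensional blocks and deterministic, uncoordinated relaxation. In that setting the residual need not decrease, and the distance to a solution controls only the blocks that are farthest from it.

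In this paper we settle this case for any finite number of Hilbert blocks. If a solution exists and the schedule satisfies conditions (C1)–(C3) below, the residual tends to zero along the whole sequence, uniformly over all mappings and dimensions (Theorem 11). We also show that the geometry of the blocks matters: the conclusion fails for two copies of $\ell_\infty$, with relaxation parameters arbitrarily close to $1/2$ (Theorem 14).

The main step is to show that a bounded trajectory defined for all real times is constant. If its remote past is not compact, it produces a triangle of fixed points in an ultrapower. Near this triangle, the relevant part of the mapping is a weighted average up to second order (Lemma 8). The weights allow us to replace the maximum in the nonexpansiveness inequality by an average, for suitable convex gauges (Lemma 9). A maximum principle in two time variables (Lemma 7) then gives a contradiction.

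## 2. Preliminaries

Let $H_1,\dots,H_m$ be real Hilbert spaces, and put
$$H=H_1\times\dots\times H_m,\qquad \|x\|=\max_i\|x_i\|.$$
Nonexpansiveness on a product always refers to this norm. Weighted maximum norms are included by rescaling the inner products. A *box* is a product of nonempty closed convex sets. Closed balls are boxes, and the blockwise projection $P_C$ onto a box $C$ is nonexpansive.

Let $K_i\subset H_i$ be nonempty, closed and convex. Let $T_i,h_i:H\to H_i$, $g_i:H_i\to H_i$ and $\rho_i>0$. We seek $x\in H$ such that, for every $i$,
$$g_i(x_i)\in K_i,\qquad \langle \rho_iT_i(x)+g_i(x_i)-h_i(x),\,v-g_i(x_i)\rangle\ge0\quad\forall\, v\in K_i. \tag{1}$$
By the characterization of the metric projection, (1) is equivalent to $x=F(x)$, where
$$F_i(x)=x_i-g_i(x_i)+P_{K_i}[h_i(x)-\rho_iT_i(x)]. \tag{2}$$
For $m=3$, equal sets $K_i$, and $h_i$ depending only on the next variable in cyclic order, this is the projection form of the system in [15].

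We use standard facts about ultraproducts [2] and asymptotic centers [9]. In particular, an ultraproduct of Hilbert spaces is a Hilbert space. We also use Kirszbraun's theorem [12]: a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space. The next lemma is known (see [4, 9]).

**Lemma 1.** *A nonexpansive self-mapping $F$ of a bounded box $C$ has a fixed point.*

*Proof.* We use induction on the number of factors that are not singletons. Choose $y^n\in C$ with $y^n-F(y^n)\to0$. The function $\xi\mapsto\limsup_n\|y^n_j-\xi\|$ has a unique minimizer on $C_j$. Let $R_j$ be its minimum, and let $R=\max_jR_j$. If $R=0$, then $y^n$ converges to a fixed point. Otherwise $\{y\in C:\limsup_n\|y^n-y\|\le R\}$ is an invariant box in which each factor with $R_j=R$ has shrunk to a singleton. □

## 3. Algorithm

Let $F$ be a nonexpansive self-mapping of a box $C$.

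**Algorithm 1.** *Given $x^0\in C$, compute, for $i=1,\dots,m$,*
$$x_i^{n+1}=(1-\alpha_{i,n})x_i^n+\alpha_{i,n}F_i\big(x_1^{\tau_{i1}(n)},\dots,x_m^{\tau_{im}(n)}\big), \tag{3}$$
*where $\alpha_{i,n}\in[0,1]$ and the integers $\tau_{ij}(n)$ lie in $[0,n]$.*

Put $s_n=\sum_{k<n}\max_i\alpha_{i,k}$. We assume that there are constants $\bar\alpha<1$ and $L>0$ such that, for all indices:

- **(C1)** $\alpha_{i,n}\le\bar\alpha$, and $s_n\to\infty$;
- **(C2)** $\sum_{k=n}^{n'-1}\alpha_{i,k}\ge1$ whenever $s_{n'}-s_n\ge L$;
- **(C3)** $s_n-s_{\tau_{ij}(n)}\le L$.

Special cases:

1. If $\tau_{ij}(n)=n$ and $F$ is given by (2), then (3) is the relaxed parallel projection algorithm of [15], written for $m$ unknowns. Condition (C2) holds if $\alpha_{i,n}\le L\alpha_{j,n}$ for all $i,j,n$.
2. Suppose that the delays are at most $N$, and that each processor takes a step of size at least $a>0$ in every $N$ consecutive iterations. Then (C2) and (C3) hold with $L=N\lceil1/a\rceil$. This is partial asynchronism, as in [5, 16].
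3. With no delays and a common relaxation sequence, (3) is the Mann iteration and (C1) is Ishikawa's condition.

To take limits of algorithms, we pass to continuous time.

**Definition 2.** Let $B\ge1$, and let $\mathcal T$ be $\mathbb R$ or a half-line $[t_0,\infty)$. A *$B$-schedule* on $\mathcal T$ consists of positive Borel measures $\nu_1,\dots,\nu_m$ on $\mathcal T\times[0,B]^m$ such that $\Lambda_i(s,t)=\nu_i([s,t]\times[0,B]^m)$ satisfies
$$\Lambda_i(s,t)\le t-s,\qquad \Lambda_i(s,s+B)\ge1 .$$
A *trajectory* of a nonexpansive $F:H\to H$ is a continuous map $x:\mathcal T-[0,B]\to H$ such that, for $s\le t$ in $\mathcal T$,
$$x_i(t)-x_i(s)=\int_{[s,t]\times[0,B]^m}\big(F_i(x[u,d])-x_i(u)\big)\,d\nu_i(u,d), \tag{4}$$
where $x[u,d]=(x_j(u-d_j))_{j=1}^m$. It is *complete* if $\mathcal T=\mathbb R$.

By variation of constants, (4) is equivalent to
$$x_i(t)=e^{-\Lambda_i(s,t)}x_i(s)+\int_{[s,t]\times[0,B]^m}e^{-\Lambda_i(u,t)}F_i(x[u,d])\,d\nu_i(u,d). \tag{5}$$
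The weights on the right have total mass 1. For a trajectory $x$ and $p\in H$, put
$$D_p(t)=\max_{t-B\le u\le t}\|x(u)-p\|,\qquad \Delta(t)=\|x(t)-F(x(t))\|+\max_{t-B\le u\le t}\|x(u)-x(t)\|.$$

**Lemma 3.** *Let $C=H$ and assume (C1)–(C3). Put $t_n=s_n/(1-\bar\alpha)$ and $B=(L+2)/(1-\bar\alpha)$. There is a trajectory for a $B$-schedule on $[0,\infty)$ with $x(t_n)=x^n$. Each $x_i(t)$ lies in the convex hull of the points $x_i^n$.*

*Proof.* Put $x=x^0$ on $[-B,0]$. On each nonempty interval $[t_n,t_{n+1})$, solve
$$\dot x_i=\lambda_i\big(F_i(x_1^{\tau_{i1}(n)},\dots,x_m^{\tau_{im}(n)})-x_i\big),\qquad \lambda_i=\frac{-\log(1-\alpha_{i,n})}{t_{n+1}-t_n}.$$
Then $x_i$ moves along the segment from $x_i^n$ to $x_i^{n+1}$. Let $\nu_i$ have time marginal $\lambda_i(u)\,du$ and delays $d_j=u-t_{\tau_{ij}(n)}$. These delays are at most $B$ by (C3).

For $0\le\alpha\le\bar\alpha$ we have $\alpha\le-\log(1-\alpha)\le\alpha/(1-\bar\alpha)$, so $\lambda_i\le1$. Every interval of length $B$ in $[0,\infty)$ contains some $[t_n,t_{n'}]$ with $s_{n'}-s_n\ge L$. Hence (C2) gives $\Lambda_i(s,s+B)\ge1$. □

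**Lemma 4.** *If $F(p)=p$, then $D_p$ is nonincreasing.*

*Proof.* Let $s\le t$, and let $M$ be the maximum of $\|x(u)-p\|$ on $[s-B,t]$. If $M>D_p(s)$, it is attained in some block $i$ at a time $u>s$. Then (5) gives $M\le e^{-\Lambda_i(s,u)}D_p(s)+(1-e^{-\Lambda_i(s,u)})M<M$. □

**Lemma 5.** *Fix $m$, $B$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. For each $k$, let $y^k$ be a trajectory of a nonexpansive mapping $F^k$ on a product of $m$ Hilbert spaces, for a $B$-schedule on $[-k,\infty)$. Suppose that all values of all $y^k$ and $F^k$ have norm at most $M$. Then $y(t)=(y^k(t))_{\mathcal U}$ is a complete trajectory of $(F^k)_{\mathcal U}$ for a $B$-schedule. Its functions $\Delta$ and $D_p$, for $p=(p^k)_{\mathcal U}$, are the ultralimits of the corresponding functions for $y^k$.*

*Proof.* By (4), each $y^k$ is $2M$-Lipschitz on $[-k,\infty)$. Maxima over compact intervals therefore commute with the ultralimit, which gives the last assertion.

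The measures $\nu_i^k$ converge vaguely along $\mathcal U$ to a measure $\nu_i$. Their time marginals have densities in $[0,1]$. Hence $\Lambda_i^k(s,t)\to\Lambda_i(s,t)$, and the $\nu_i$ form a $B$-schedule.

On $[s,t]\times[0,B]^m$, the integrands $f^k$ in (4) have a common Lipschitz constant for large $k$. Given $\varepsilon>0$, there are a finite continuous partition of unity $(\beta_l)$ and points $z_l$ with $\|f^k-\sum_l\beta_lf^k(z_l)\|\le\varepsilon$ for all large $k$. The same estimate holds for the limiting integrand. Integration of these finite sums commutes with the ultralimit, so (4) passes to the limit. □

Now fix a $B$-schedule on $\mathbb R$. For each $i$ and $t$, choose $t^i\in[t-B,t-1]$ with $\Lambda_i(t^i,t)=1$. By (5), there is a probability measure $\pi_{i,t}$ on $[t-2B,t]^m$, depending only on the schedule, such that
$$x_i(t)=e^{-1}x_i(t^i)+(1-e^{-1})\int F_i\big(x_1(\sigma_1),\dots,x_m(\sigma_m)\big)\,d\pi_{i,t}(\sigma). \tag{6}$$
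Let $W=(w_{ij})$ be an irreducible stochastic matrix indexed by a nonempty set $J\subset\{1,\dots,m\}$. For continuous functions $f_i:\mathbb R^2\to\mathbb R$, $i\in J$, define
$$(\mathcal Pf)_i(t,s)=e^{-1}f_i(t^i,s^i)+(1-e^{-1})\sum_{j\in J}w_{ij}\iint f_j(\sigma_j,\sigma_j')\,d\pi_{i,t}(\sigma)\,d\pi_{i,s}(\sigma'). \tag{7}$$

The next lemma provides a common clock for the blocks in $J$. Its proof uses the standard oscillation estimate for the agreement algorithm [5, Section 7.3].

**Lemma 6.** *There is $A\ge1$ with the following property. For any $t_0$, let $\chi=(\chi_i)_{i\in J}$ be the trajectory on $[t_0,\infty)$ of the map $y\mapsto\mathbf 1+Wy$ of $\mathbb R^J$, for the given schedule, with $\chi=0$ up to time $t_0$. Then*
$$\frac{t-s}{A}-A\le\chi_i(t)-\chi_i(s)\le t-s+A\qquad(t\ge s\ge t_0). \tag{8}$$

*Proof.* Successive approximation in (5) gives existence, uniqueness and the comparison principle for these linear equations. Let $\mu(t)$ and $\bar\mu(t)$ be the minimum and maximum of $\chi_i(u)$ over $i\in J$ and $u\in[t-B,t]$. Put $\omega=\bar\mu-\mu$.

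Fix $t\ge t_0$. Write $\chi=y+z$, where $y$ is the trajectory of $W$ on $[t,\infty)$ that agrees with $\chi$ on $[t-B,t]$. For $u\ge t$, comparison gives
$$\mu(t)\le y_i(u)\le\bar\mu(t),\qquad 1-e^{-\Lambda_i(t,u)}\le z_i(u)\le u-t .$$
Thus $\mu$ is nondecreasing, $\mu(t+2B)\ge\mu(t)+\frac12$, and $\bar\mu(u)\le\bar\mu(t)+u-t$. So (8) follows once $\omega$ is bounded independently of $t_0$.

Put $N=2mB$ and fix $j_0\in J$. Both $y-\mu(t)\mathbf 1$ and $\bar\mu(t)\mathbf 1-y$ are nonnegative trajectories of $W$. One of them, say $f$, has $f_{j_0}(t)\ge\omega(t)/2$. By (5), $f_{j_0}\ge e^{-N}\omega(t)/2$ on $[t,t+N]$.

Suppose that $f_j\ge\gamma\ge0$ on $[u_0,t+N]$, where $u_0\ge t$. Then (5), used on $[u-B,u]$, gives $f_i(u)\ge w_{ij}\gamma/2$ for $u\in[u_0+2B,t+N]$. By irreducibility, at most $m-1$ such steps give $f_i\ge c\,\omega(t)$ on $[t+N-B,t+N]$ for all $i\in J$. Here $c\in(0,1)$ depends only on $W,m,B$. Therefore
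$$\omega(t+N)\le(1-c)\omega(t)+N .$$
Since $\omega\le N$ on $[t_0,t_0+N]$, it follows that $\omega\le N/c$. □

**Lemma 7.** *Let $b_i:\mathbb R^2\to[0,1]$, $i\in J$, be continuous functions with $b\le\mathcal Pb$. Suppose that $b_i(t,s)\to0$ whenever $t\to-\infty$ with $|t-s|$ bounded. Then $b_i(t,s)\to0$ as $t,s\to-\infty$, with no restriction on $t-s$.*

*Proof.* Fix $\eta,\delta>0$. Put $\ell=A^2+2B$ and $\ell'=A(A+1/\delta)$. Choose $t_1$, independently of $\delta$, such that $b\le\eta$ when $t,s\le t_1$ and $|t-s|\le\ell$. Take any $t_0<t_1$ so negative that $b\le\eta$ when $\min(t,s)\le t_0+2B$ and $|t-s|\le\ell'$.

With $\chi$ from Lemma 6, put $M_i(t,s)=\chi_i(t)-\chi_i(s)$. For $t,s\ge t_0+2B$, formula (6) for $\chi$ gives $\mathcal PM=M$, because the constant terms cancel. If also $|t-s|\ge\ell$, then by (8) all values of $M$ that occur in (7) have the same weak sign. At such points $\mathcal P|M|=|M|$.

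Suppose that the maximum of $U=b-\delta|M|$ on $J\times[t_0,t_1]^2$ exceeds $\eta$. Choose a maximizer $(i,t,s)$ with $t+s$ least. The choice of $t_1$ gives $|t-s|>\ell$. Inequality (8) and $b\le1$ give $|t-s|\le\ell'$. The choice of $t_0$ then gives $t,s>t_0+2B$.

Hence $U\le\mathcal PU$ at this point, and all points used in (7) lie in $J\times[t_0,t_1]^2$. This forces $(i,t^i,s^i)$ to be a maximizer too, contradicting minimality. Thus
$$b_i(t,s)\le\eta+\delta(|t-s|+A)\qquad\text{on }[t_0,t_1]^2 .$$
Letting $t_0\to-\infty$ and then $\delta\to0$ gives $b\le\eta$ on $(-\infty,t_1]^2$. □

## 4. Main results

We begin with a rigidity property of the plane. It has no analogue on the line, as the function $\max(u_1,u_2)$ shows.

**Lemma 8.** *Let $E_1,\dots,E_k$ be Hilbert spaces, each containing the Euclidean plane $\mathbb R^2$ as a subspace, and let $\Pi$ denote orthogonal projection onto this plane. Let $\Phi:E_1\times\dots\times E_k\to\mathbb R^2$ be nonexpansive, with $\Phi(v,\dots,v)=v$ for $v\in\mathbb R^2$, $|v|\le1$. Then there is a unique probability vector $w$ such that*
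$$\Big|\Phi(u)-\sum_jw_j\Pi u_j\Big|\le C_k\|u\|^2\quad\text{for all }u,$$
*where $C_k$ depends only on $k$.*

*Proof.* All implied constants depend only on $k$. For $y\in\mathbb R^2$, put
$$N(y,u)=\Phi(y+u_1,\dots,y+u_k)-y .$$
Let $n\in\mathbb R^2$ be a unit vector and let $\ell\ge1/32$. Suppose that $\|u\|,\|u'\|\le r$ and $\langle n,u_j\rangle=\langle n,u_j'\rangle$ for all $j$. Then $\|\ell n+u_j'-u_j\|\le\sqrt{\ell^2+4r^2}\le\ell+64r^2$. Nonexpansiveness gives
$$\langle n,N(y+\ell n,u')\rangle\le\langle n,N(y,u)\rangle+64r^2. \tag{9}$$

Fix $a\in\mathbb R^k$ with $\|a\|_\infty\le r$. For a unit vector $e\in\mathbb R^2$, write $ae=(a_je)_j$ and $f(y,e)=\langle e,N(y,ae)\rangle$. Let $|y|\le1/2$ and $n\perp e$. Since $N(y-n/4,0)=0$, inequality (9) gives $\langle n,N(y,ae)\rangle\le64r^2$. This holds for both unit normals $n$, so
$$N(y,ae)=f(y,e)e+O(r^2).$$

Call $(y,e)\to(y+\ell n,e')$ a *move* if $\ell\ge1/32$, both positions have norm at most $1/2$, and $\langle n,e\rangle=\langle n,e'\rangle\ge1/2$. By (9), every move satisfies
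$$f(y+\ell n,e')\le f(y,e)+O(r^2). \tag{10}$$

Let $|y|,|y'|\le1/4$ and $|y-y'|=1/4$. We claim that five moves lead from $(y,e)$ to $(y',e')$, for any unit vectors $e,e'$. Put $e''=4(y'-y)$. A move of length $1/32$ along the bisector can turn the direction by any angle up to $\pi/2$. So two moves lead from $(y,e)$ to some $(y_1,e'')$, and two moves lead from some $(y_2,e'')$ to $(y',e')$, where $|y_1-y|,|y_2-y'|\le1/16$. The vector $y_2-y_1$ has length at least $1/8$ and makes an angle at most $\pi/6$ with $e''$. Thus $(y_1,e'')\to(y_2,e'')$ is a move, which proves the claim.

Let $e_1,e_2$ be the standard basis, and put $\Psi(a)=\langle e_1,\Phi(ae_1)\rangle=f(0,e_1)$. Using the claim and (10) in both directions, we obtain $f(y,e)=\Psi(a)+O(r^2)$ whenever $|y|=1/4$.

Now let $u$ and the unit vector $n$ be arbitrary. Take $r=\|u\|$ and $a_j=\langle n,u_j\rangle$. By (9),
$$f(n/4,n)-64r^2\le\langle n,\Phi(u)\rangle\le f(-n/4,n)+64r^2 .$$
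Consequently
$$\langle n,\Phi(u)\rangle=\Psi\big((\langle n,u_j\rangle)_j\big)+O(\|u\|^2). \tag{11}$$
Apply (11) to $u=ae_1+a'e_2$, with $n=e_1$, $n=e_2$ and $n=(\cos\gamma,\sin\gamma)$. This gives
$$\Psi(a\cos\gamma+a'\sin\gamma)=\Psi(a)\cos\gamma+\Psi(a')\sin\gamma+O(\|a\|_\infty^2+\|a'\|_\infty^2).$$
In particular, $2\Psi(a/2)=\Psi(a)+O(\|a\|_\infty^2)$. Hence $\Psi_0(a)=\lim_l2^l\Psi(2^{-l}a)$ exists, and $\Psi(a)=\Psi_0(a)+O(\|a\|_\infty^2)$.

The function $\Psi_0$ satisfies the last displayed identity without error. Taking $a'=0$ shows that it is homogeneous, and taking $\gamma=\pi/4$ then shows that it is additive. Also $|\Psi_0(a)|\le\|a\|_\infty$ and $\Psi_0(\mathbf 1)=1$. Thus $\Psi_0(a)=\sum_jw_ja_j$ for a probability vector $w$. The estimate follows from (11), and uniqueness is clear. □

The next lemma turns these local weights into a global inequality. Its construction, by an infimum over test maps, is modeled on Kobayashi's pseudodistance [13].

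**Lemma 9.** *Let $F:H\to H$ be nonexpansive, let $I\subset\{1,\dots,m\}$ be nonempty, and let $a:\mathbb R^2\to H$, with $o=a(0)$. Assume that:*

- *for $i\in I$, we have $a_i(v)=o_i+V_iv$ with $V_i$ a linear isometry, and $F_i(a(v))=a_i(v)$ for $|v|\le1$;*
- *for $j\notin I$, the map $a_j$ is $\kappa$-Lipschitz, where $\kappa<1$.*

*Let $R\ge1$, and let $\Omega=\prod_j\Omega_j$ be the closed ball with center $o$ and radius $R$. There are a stochastic matrix $(w_{ij})_{i,j\in I}$ and convex functions $G_i:\Omega_i\times\Omega_i\to[0,1]$, $i\in I$, such that:*

*(a) $G_i(F_i(x),F_i(y))\le\sum_{j\in I}w_{ij}G_j(x_j,y_j)$ for $x,y\in\Omega$;*

*(b) $G_i(\xi,\xi)=0$ if $\xi-o_i$ is orthogonal to the range of $V_i$;*

*(c) if $0<\delta\le1$ and $\|\xi-o_i\|^2,\|\eta-o_i\|^2\ge R^2-\delta$, then*
$$\|\xi-\eta\|^2\le R^2\big(16\,G_i(\xi,\eta)+C_*\sqrt\delta\big),$$
*where $C_*$ is an absolute constant.*

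*Proof.* **The matrix.** For $j\in I$, let $E_j=H_j$, with the plane embedded by $V_j$. For $j\notin I$, let $E_j=\mathbb R^2$. Given $u\in\prod_jE_j$, put $y_j=o_j+u_j$ for $j\in I$ and $y_j=a_j(u_j)$ otherwise. For $i\in I$, Lemma 8 applies to $\Phi_i(u)=V_i^*(F_i(y)-o_i)$ and gives weights $w_{ij}$.

Take $u_j=\kappa tV_je_1$ for $j\in I$ and $u_j=te_1$ otherwise. Then $|\Phi_i(u)|\le\kappa t$. Letting $t\downarrow0$ gives $\kappa\sum_{j\in I}w_{ij}+\sum_{j\notin I}w_{ij}\le\kappa$. Hence $w_{ij}=0$ for $j\notin I$.

**The gauges.** Give $Z=\mathbb R^2\times\mathbb R\times\mathbb R^2\times\mathbb R$ the norm
$$\|(v,s,v',s')\|=\max\big\{\sqrt{|v|^2+s^2},\ |v'|+|s'|\big\},$$
and put $\zeta_\pm=(0,R,0,\pm R)$. A *test map* for $i\in I$ is a nonexpansive map $\psi:Z\to H_i$ with $\psi(v,0,v,0)=a_i(v)$ for $|v|\le1$. Lemma 8, with $E_1=\mathbb R^3$ and $E_2=\mathbb R^2$, gives a unique $\theta(\psi)\in[0,1]$ such that
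$$\big|V_i^*(\psi(v,s,v',0)-o_i)-(1-\theta(\psi))v-\theta(\psi)v'\big|\le C_2\|(v,s,v',0)\|^2. \tag{12}$$
Define
$$G_i(\xi,\eta)=\inf\{\theta(\psi):\ \psi\text{ is a test map for }i,\ \psi(\zeta_+)=\xi,\ \psi(\zeta_-)=\eta\}.$$
For any block $j$ and $\xi,\eta\in\Omega_j$, the map
$$(v,s,v',s')\mapsto a_j(v')+\frac{\max(s',0)}R(\xi-o_j)+\frac{\max(-s',0)}R(\eta-o_j) \tag{13}$$
is nonexpansive and sends $\zeta_+,\zeta_-$ to $\xi,\eta$. So the infimum is over a nonempty set. Test maps form a convex set on which $\theta$ is affine, and therefore $G_i$ is convex.

**Proof of (a).** Note that $F_i(\Omega)\subset\Omega_i$ for $i\in I$, since $F_i(o)=o_i$. For each $j$, choose $\psi_j$ sending $\zeta_+,\zeta_-$ to $x_j,y_j$. Use any test map if $j\in I$, and use (13) otherwise. Then $\psi=F_i\circ(\psi_1,\dots,\psi_m)$ is a test map sending $\zeta_+,\zeta_-$ to $F_i(x),F_i(y)$. The expansion of $\Phi_i$ and (12) give
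$$V_i^*(\psi(0,0,v',0)-o_i)=\sum_{j\in I}w_{ij}\theta(\psi_j)v'+O(|v'|^2).$$
Thus $\theta(\psi)=\sum_{j\in I}w_{ij}\theta(\psi_j)$. Taking infima proves (a).

**Proof of (b).** By orthogonality, $(v,s,v',s')\mapsto o_i+V_iv+s(\xi-o_i)/R$ is a test map. It has $\theta=0$ and sends both $\zeta_\pm$ to $\xi$.

**Proof of (c).** Let $\psi$ be a test map sending $\zeta_+,\zeta_-$ to $\xi,\eta$, and let $\theta=\theta(\psi)$. Put $r=\sqrt\delta$, $\lambda=r/R\le1$ and $z_\pm=(\pm re_1,r,0,0)$. By (12),
$$\|\psi(z_+)-\psi(z_-)\|\ge2r(1-\theta-2C_2r).$$
Each of $\lambda\zeta_\pm$ is at distance $r$ from each of $z_\pm$. In a Hilbert space, the squared diagonals of a quadrilateral sum to at most the sum of its squared sides. Hence
$$\|\psi(\lambda\zeta_+)-\psi(\lambda\zeta_-)\|^2\le4r^2-\|\psi(z_+)-\psi(z_-)\|^2\le8r^2(\theta+2C_2r).$$
The point $q=\psi(\lambda\zeta_+)$ is within $\lambda R$ of $o_i$ and within $(1-\lambda)R$ of $\xi$. Therefore
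$$\|q-o_i-\lambda(\xi-o_i)\|^2=(1-\lambda)\|q-o_i\|^2+\lambda\|q-\xi\|^2-\lambda(1-\lambda)\|\xi-o_i\|^2\le\lambda\delta .$$
The same estimate holds for $\zeta_-$ and $\eta$. Combining these bounds gives
$$\lambda^2\|\xi-\eta\|^2\le16r^2(\theta+2C_2r)+8\lambda\delta .$$
This proves (c) with $C_*=32C_2+8$. □

**Theorem 10.** *Let $F$ be a nonexpansive self-mapping of a product of $m$ real Hilbert spaces. Every bounded complete trajectory of $F$, for any $B$-schedule, is constant and equal to a fixed point.*

*Proof.* A constant trajectory is a fixed point by (4). We prove constancy by induction on $m$. Let $x$ be a bounded complete trajectory. After composing $F$ with the projection onto a large ball, we may assume that $F$ has bounded range. By Lemma 1 it has a fixed point $p^0$.

**Step 1. The remote past is slow.** We show that
$$\Delta(t)\to0\qquad(t\to-\infty). \tag{14}$$
Here we adapt the argument with extremal coordinates from [5, 16].

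By Lemma 4, $D_{p^0}(t)$ has a finite limit $R_0$ as $t\to-\infty$. Given $t_k\to-\infty$, apply Lemma 5 to the translates $x(\cdot+t_k)$. We obtain a bounded complete trajectory $y$ for which $D_{p^0}\equiv R_0$.

If $\|y_i(s)-p^0_i\|<R_0$, then (5) gives the same strict inequality at all later times. This cannot happen in every block, since $D_{p^0}$ would eventually be smaller than $R_0$. So some block satisfies $\|y_i(t)-p^0_i\|=R_0$ for all $t$. For $s<t$, formula (5) expresses $y_i(t)$ as a convex combination of $y_i(s)$, with positive weight, and a point of the same ball. Strict convexity gives $y_i(t)=y_i(s)$.

If $m>1$, substitute this constant value into $F$. The other blocks form a bounded complete trajectory with $m-1$ blocks, so they are constant by induction. In all cases $y$ is a constant fixed point, and hence $\lim_{\mathcal U}\Delta(t_k)=0$. Since $(t_k)$ was arbitrary, (14) follows.

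**Step 2. A triangle of fixed points.** By weak compactness, choose $t_n\to-\infty$ such that, in every block,
$$x_j(t_n)\rightharpoonup z_j,\qquad\|x_j(t_n)-z_j\|\to r_j,\qquad|\langle x_j(t_n)-z_j,x_j(t_l)-z_j\rangle|\le1/l\quad(n<l).$$
If all $r_j$ vanish, then (14) shows that $z$ is fixed and $D_z(t_n)\to0$. Lemma 4 then gives $x\equiv z$.

Otherwise we derive a contradiction. Rescale so that $\max_jr_j=\sqrt6$, and put $I=\{j:r_j=\sqrt6\}$. Regard $H$ as a subspace of its ultrapower $\widehat H$, and write $F$ also for the induced mapping. By (14), the points
$$q^l=(x(t_{3n+l}))_{\mathcal U},\qquad l=1,2,3,$$
are fixed. In block $j$, the three vectors $q_j^l-z_j$ have norm $r_j$, are mutually orthogonal, and are orthogonal to $H_j$. Put $c=(q^1+q^2+q^3)/3$. Then
$$\|q_j^l-c_j\|^2=\tfrac23r_j^2\le4,\qquad\lim_n\|x_j(t_n)-c_j\|^2=\tfrac43r_j^2\le8, \tag{15}$$
with equality for $j\in I$.

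The set
$$\big\{y\in\widehat H:\ \|y-q^l\|\le2\ (l=1,2,3),\ \ \limsup_n\|y-x(t_n)\|\le\sqrt8\big\}$$
is a bounded box containing $c$, and it is invariant by (14). By Lemma 1 it contains a fixed point $p$. For $i\in I$ we have $\frac13\sum_l\|p_i-q_i^l\|^2=4+\|p_i-c_i\|^2$, so $p_i=c_i$. Moreover, Lemma 4 and (14) give
$$\|x(t)-p\|\le\limsup_nD_p(t_n)\le\sqrt8\qquad\text{for every }t. \tag{16}$$

**Step 3. Construction of the gauges.** Choose $\varepsilon\in(0,1)$ so small that $R=\sqrt8+2\varepsilon$ and $\delta=R^2-8+\varepsilon$ satisfy
$$\delta\le1,\qquad C_*R^2\sqrt\delta<12. \tag{17}$$
Let $v^1,v^2,v^3\in\mathbb R^2$ be the vertices of an equilateral triangle with center $0$ and circumradius $2$. This triangle contains the unit disc. Define linear maps $V_j$ by $V_jv^l=q_j^l-c_j$. Then $\|V_jv\|=r_j|v|/\sqrt6$.

For $i\in I$, put $a_i(v)=c_i+V_iv$. For $j\notin I$, the assignment $v^l\mapsto q^l_j$, $0\mapsto p_j$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $f_j:\mathbb R^2\to\widehat H_j$. Put
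$$a_j(v)=(1-\varepsilon)f_j(v)+\varepsilon(c_j+V_jv).$$
The Lipschitz constant of this map is at most $1-\varepsilon+\varepsilon r_j/\sqrt6<1$.

Thus $a$ is nonexpansive and $a(v^l)=q^l$. For $i\in I$, the nonexpansive map $F_i\circ a$ agrees with the affine isometry $a_i$ at the three vertices. By strict convexity they agree on the edges, and then on the whole triangle. Lemma 9 therefore applies in $\widehat H$ and gives weights $w_{ij}$ and gauges $G_i$.

The center $o=a(0)=(1-\varepsilon)p+\varepsilon c$ satisfies $\|o-p\|\le2\varepsilon$, and $o_i=p_i=c_i$ for $i\in I$. By (16), every point $(x_1(\sigma_1),\dots,x_m(\sigma_m))$ lies in $\Omega$. For $i\in I$, its $i$-th block and its image under $F_i$ lie within $\sqrt8=R-2\varepsilon$ of $o_i$.

**Step 4. The contradiction.** Let $J\subset I$ be a closed communicating class of $(w_{ij})$. The restriction $W$ to $J$ is stochastic and irreducible. Put
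$$b_i(t,s)=G_i(x_i(t),x_i(s)),\qquad i\in J.$$
A bounded convex function is continuous in the interior of its domain, so $b_i$ is continuous. Apply (6) at the times $t$ and $s$, use Jensen's inequality, and then use Lemma 9(a). The result is $b\le\mathcal Pb$.

Let $\xi=x_i(t)$ and $\eta=x_i(s)$. Both $\xi-z_i\in H_i$ and $c_i-z_i$ are orthogonal to the differences $q_i^l-q_i^{l'}$, which span the range of $V_i$. Hence $G_i(\xi,\xi)=0$ by Lemma 9(b). If $\lambda=\|\xi-\eta\|/(2\varepsilon)$ lies in $(0,1]$, then $\eta'=\xi+(\eta-\xi)/\lambda$ belongs to $\Omega_i$, and
$$(\xi,\eta)=(1-\lambda)(\xi,\xi)+\lambda(\xi,\eta').$$
Convexity gives $G_i(\xi,\eta)\le\lambda$. This bound also holds when $\lambda=0$ or $\lambda>1$. Therefore
$$b_i(t,s)\le\|x(t)-x(s)\|/(2\varepsilon).$$
By (14), the right side tends to zero when $t\to-\infty$ with $|t-s|$ bounded. Lemma 7 now gives $b_i(t_n,t_{n+1})\to0$.

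On the other hand, $\|x_i(t_n)-x_i(t_{n+1})\|^2\to12$. By (15), $\|x_i(t_n)-o_i\|^2\ge8-\varepsilon=R^2-\delta$ for large $n$. Lemma 9(c) yields $12\le C_*R^2\sqrt\delta$, contrary to (17). □

We now return to the algorithm.

**Theorem 11.** *For every $m$, $\bar\alpha\in(0,1)$ and $L>0$, there is a nonincreasing function $\varphi:[0,\infty)\to[0,4]$, with $\varphi(s)\to0$ as $s\to\infty$, that has the following property. Let $F$ be a nonexpansive self-mapping of a box $C$ in a product of $m$ real Hilbert spaces, and let $\{x^n\}$ be generated by Algorithm 1 under (C1)–(C3). Then:*

*(i) $F$ has a fixed point if and only if $\{x^n\}$ is bounded;*

*(ii) for every fixed point $p$ and every $n$,*
$$\|x^n-F(x^n)\|\le\varphi(s_n)\,\|x^0-p\|;$$

*(iii) if $F$ has a fixed point and $\{x^n\}$ has a norm cluster point, then $\{x^n\}$ converges strongly to a fixed point.*

*Proof.* (i) If $p$ is fixed, all iterates lie in the invariant box
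$$C'=\{y\in C:\|y-p\|\le\|x^0-p\|\}.$$
Conversely, suppose that $R=\limsup_n\|x^n-x^0\|$ is finite. The set $C''=\{y\in C:\limsup_n\|x^n-y\|\le R\}$ is a bounded box. Conditions (C1)–(C3) imply $\tau_{ij}(n)\to\infty$ and $\sum_n\alpha_{i,n}=\infty$. For $y\in C''$,
$$\|x_i^{n+1}-F_i(y)\|\le(1-\alpha_{i,n})\|x_i^n-F_i(y)\|+\alpha_{i,n}(R+o(1)).$$
It follows that $F(y)\in C''$, and Lemma 1 applies.

(ii) The case $x^0=p$ is trivial. Otherwise replace $F$ by $F\circ P_{C'}$, which changes neither the iterates nor their residuals. Translate and rescale so that $p=0$ and $\|x^0\|=1$. Then $F$ and the trajectory of Lemma 3 take values in the unit ball.

Let $\varphi(s)$ be the supremum of $\Delta(t_n)$ over all such normalized runs with the given $m,\bar\alpha,L$, and over all $n$ with $s_n\ge s$. This function is nonincreasing and at most $4$. Suppose that it does not tend to zero. Then there are $\varepsilon>0$ and a sequence of runs, the $k$-th of which has $\Delta\ge\varepsilon$ at some time larger than $k$. Translate that time to $0$ and apply Lemma 5. We obtain a bounded complete trajectory with $\Delta(0)\ge\varepsilon$, which contradicts Theorem 10.

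(iii) The proof of (ii) gives $\Delta(t_n)\to0$. A norm cluster point $z$ is therefore fixed, and $D_z(t_n)\le\|x^n-z\|+\Delta(t_n)$ tends to zero along a subsequence. By Lemma 4, $x^n\to z$. □

Theorem 11 has the following consequences for the system (1).

**Corollary 12.** *Suppose that there are $\kappa_i\in[0,1)$ such that $\mathrm{Id}-g_i$ is $\kappa_i$-Lipschitz on $H_i$ and $h_i-\rho_iT_i:H\to H_i$ is $(1-\kappa_i)$-Lipschitz. Let $\{x^n\}$ be generated by (2) and (3) under (C1)–(C3). Then (1) is solvable if and only if $\{x^n\}$ is bounded. For every solution $x^*$,*
$$\max_i\big\|g_i(x_i^n)-P_{K_i}[h_i(x^n)-\rho_iT_i(x^n)]\big\|\le\varphi(s_n)\|x^0-x^*\|\to0 .$$

*Proof.* The hypotheses make the mapping (2) nonexpansive on $H$. □

**Corollary 13.** *In Corollary 12, let $g_i=\mathrm{Id}$ and suppose that (1) is solvable. Assume that $Q(x)=(x_i-h_i(x)+\rho_iT_i(x))_i$ is monotone for the sum of the inner products. Then every weak cluster point of $\{x^n\}$ solves (1). If the solution is unique, $\{x^n\}$ converges weakly to it.*

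*Proof.* Put $K=\prod_iK_i$ and $y^n=P_K(x^n-Q(x^n))$. Then $x^n-y^n\to0$, and $\langle Q(x^n)+y^n-x^n,v-y^n\rangle\ge0$ for $v\in K$. Since $Q$ is Lipschitz and monotone, $\liminf_n\langle Q(v),v-y^n\rangle\ge0$. A weak cluster point $z$ therefore lies in $K$ and satisfies $\langle Q(v),v-z\rangle\ge0$ for all $v\in K$. Replace $v$ by $z+t(v-z)$, divide by $t$, and let $t\downarrow0$ to obtain (1). □

## 5. Limits of the main results

Ishikawa's theorem needs no geometric assumption. This changes as soon as two relaxation sequences are allowed.

**Theorem 14.** *For every $\eta\in(0,1/2)$, there are a linear isometry $F$ of $\ell_\infty\times\ell_\infty$, a point $x^0$, and parameters $\alpha_{1,n},\alpha_{2,n}\in\{\frac12-\eta,\frac12+\eta\}$ such that Algorithm 1, without delays, satisfies $\limsup_n\|x^n-F(x^n)\|>0$.*

*Proof.* For $k\ge1$, put $c_k=k(k-1)/2$ and $J_k=[c_k,c_{k+1})\cap\mathbb Z$, so that $J_k$ has $k$ elements. Give color 2 to the sets $J_k$ with $k$ even, and color 1 to all other integers. Splitting coordinates $(l,z)$ by the color of $z$ identifies $\ell_\infty(\mathbb N\times\mathbb Z)$ with $\ell_\infty\times\ell_\infty$. Let $(Fx)(l,z)=x(l,z+1)$.

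Then $x^N(l,z)=\mathbb E\,x^0(l,Y)$, where $Y$ is the final position of the following walk. It starts at $z$ and performs the steps $n=N-1,\dots,0$, in this order. At step $n$, from a site of color $i$, it moves one unit to the right with probability $\alpha_{i,n}$, and otherwise stays.

*Phase $k$* consists of $2k$ steps in which the color of $J_k$ has parameter $\frac12+\eta$ and the other color has parameter $\frac12-\eta$. For $k\ge1/\eta$, Hoeffding's inequality gives two estimates.

- A walk that begins phase $k$ at a position $\ge c_k$ ends it at a position $\ge c_{k+1}$, except with probability at most $\Pr[\mathrm{Bin}(2k,\frac12+\eta)<k]\le e^{-\eta^2k}$.
- A walk that begins phase $k$ at a position $\le c_{k-1}$ ends it at a position $\le c_k$, unless it crosses all of $J_{k-1}$. This has probability at most $\Pr[\mathrm{Bin}(2k,\frac12-\eta)\ge k-1]\le e^{-\eta^2k}$.

Choose an integer $k_0\ge1/\eta$ with $\sum_{k\ge k_0}e^{-\eta^2k}\le1/4$. Put $N_0=0$. For $l\ge1$, put $k_l=k_0+N_{l-1}$, and define $N_l$ and the parameters so that the steps $N_l-1,\dots,N_{l-1}$ form the phases $k_0,k_0+1,\dots,k_l$. Let $x^0(l,z)=1$ for $z\ge c_{k_l+1}$, and $x^0(l,z)=0$ otherwise.

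Consider walks of $N_l$ steps. With probability at least $3/4$, the walk from $c_{k_0}$ reaches $c_{k_l+1}$. With probability at least $3/4$, the walk from $c_{k_0-1}$ is at a position $\le c_{k_l}$ after these phases. Its remaining $N_{l-1}<k_l$ steps then cannot take it to $c_{k_l+1}$. Thus
$$x^{N_l}(l,c_{k_0})-x^{N_l}(l,c_{k_0-1})\ge\tfrac12 .$$
The two sites are $k_0-1$ apart, so $\|x^{N_l}-F(x^{N_l})\|\ge1/(2k_0)$ for every $l\ge1$. □

**Remark 15.** The function $\varphi$ cannot be chosen independently of $m$. For fixed $l$, only finitely many sites matter in the preceding example. Treat each as a scalar block and make the last one absorbing. The constants $\bar\alpha$ and $L$ do not depend on $l$, while the residual at step $N_l$ is at least $1/(2k_0)$.

**Remark 16.** Condition (C2) cannot be replaced by $\sum_n\alpha_{i,n}=\infty$ for all $i$. The example is of a classical type; compare [5, Chapter 7]. Let $F(x)=(x_2,x_3,x_1)$ on $\mathbb R^3$. Run the processors one at a time, in the order $3,1,2,3,1,2,\dots$, with step $1/2$. Let each turn last so long that the errors in copying the next coordinate have total sum below $1/4$. Starting at $(0,1,1)$, the states after successive turns remain within $1/4$ of the cycle
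$$(0,1,0),\ (1,1,0),\ (1,0,0),\ (1,0,1),\ (0,0,1),\ (0,1,1).$$
Their residuals are at least $1/2$.

**Remark 17.** Theorem 11 cannot be strengthened to weak convergence without a further assumption. Genel and Lindenstrauss [8] constructed a nonexpansive self-mapping $S$ of a bounded closed convex set $K\subset\ell_2$, and a sequence $u^{n+1}=(u^n+Su^n)/2$ that does not converge strongly. By Theorem 11(iii) it has no norm cluster point, so it has an $\varepsilon$-separated subsequence $(u^{n_k})$ for some $\varepsilon>0$.

Put $f(u)=\operatorname{dist}(u,\{u^{n_{2k}}:k\ge1\})$ and $F(u,s)=(Su,f(u))$ on $K\times[0,\operatorname{diam}K]$. This mapping is nonexpansive. Run Algorithm 1 with both parameters equal to $1/2$ and no delays. Since $u^{n+1}-u^n\to0$, the scalar block differs from $f(u^n)$ by $o(1)$, and therefore does not converge.

## 6. Conclusion

For solvable systems in Hilbert spaces that are nonexpansive in the block-maximum norm, the relaxed parallel algorithm has vanishing residual under (C1)–(C3). This holds for any finite number of processors and any coupling, at a rate independent of the mapping and of the dimensions of the blocks. The examples show that the result does not extend to arbitrary Banach blocks, that the rate must depend on the number of processors, and that the iterates need not converge weakly. Our proof gives no explicit formula for the rate, and it leaves the case of general uniformly convex blocks open.
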